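\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\clip}[2]{[#1]_{#2}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\leads}[2]{\xrightarrow{\,#1\,}_{#2}}

\title{ReLU Recurrent Neural Networks Have Decidable Reachability\\ up to Any Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The basic decision problems for recurrent neural networks (RNNs) with ReLU activations and rational weights are undecidable in exact arithmetic. We study them under relative noise: at every time step, an adversary may multiply each weight by a factor close to~$1$. Activations may be arbitrarily large or small, and the noisy network is not a finite-state device. For every positive noise level we give an algorithm that either certifies that the exact network never reaches a given target, or returns a noisy execution that reaches it. This solves the highest-weighted string problem, approximate equivalence, and approximate minimization over a bounded range of weights, each up to noise in the same sense. We also show that a language that is recognized correctly in all noisy executions is regular. The underlying theorem holds for all machines with real registers and linear guards. It fails for absolute noise, and it fails if registers can be multiplied. The algorithms are not efficient, and consistency under sampling remains open.
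\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) reads a string token by token and predicts each next token. The product of these predictions is the weight of the string. \citet{chen} asked whether the algorithms available for weighted automata have counterparts for RNNs with ReLU activations. They showed that consistency, the highest-weighted string, equivalence and minimization are all undecidable, and that the length of the best string has no computable bound. \citet{marzouk} and \citet{bcw} give further results of this kind.

The proofs of \citet{chen} use the simulation of \citet{siegelmann}, which stores a tape in the digits of an activation and so needs exact arithmetic. Real implementations make small \emph{relative} errors. Barring overflow and underflow, a floating-point inner product is the exact inner product for weights that have each been multiplied by a factor close to~$1$ \citep{higham}. A user would therefore be well served by an algorithm that either proves a network safe or shows how errors of that size could make it fail. The known undecidability results do not say whether such an algorithm exists.

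A folklore conjecture in verification holds that undecidability disappears for systems that tolerate noise. It has been proved for \emph{absolute} noise on a \emph{bounded} state space \citep{franzle,asarin,blanc}. In that setting a network recognizes only regular languages \citep{casey,maass}. These proofs cover the state space by finitely many cells smaller than the noise. Other settings have given negative answers. Universal computation survives absolute noise on an unbounded space \citep{graca}, and it survives errors whose permitted size may shrink with the configuration \citep{cotler}. Reachability stays undecidable for the fuzzy trajectories of \citet{henzinger}, and also for deterministic floating-point rounding with unbounded exponents \citep{lefaucheux}.

Relative noise admits no finite cover, because an activation can have infinitely many orders of magnitude. Each order of magnitude acts as a counter, and the network can increment, decrement, copy and compare these counters. Two exact counters suffice for universal computation \citep{minsky}. Relative noise only makes the counters drift, at an arbitrarily slow rate. We show that this is enough to restore decidability. For every positive level of adversarial, time-varying relative noise, we answer the following questions affirmatively:
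\begin{itemize}
\item Reachability: Can we either rule out a finite-state specified behavior of the exact network on all inputs, or exhibit it in a noisy execution?
\item Highest-weighted string: If some string has weight above~$c$, is there one of computably bounded length whose noisy weight is above~$c$?
\item Equivalence and minimization: Can we decide, up to noise, whether two networks always make close predictions? Can we find a smaller such network with weights in a given range?
\item Recognition: If noise never changes the answer of a network, is its language regular?
\end{itemize}

\medskip
The two-sided form of the answers follows the $\delta$-decision procedures of \citet{gao}, which concern formulas with bounded quantifiers. The closest technical precedent is due to \citet{colcombet}. They showed that comparison of min-plus automata, which is undecidable \citep{krob}, becomes decidable when a small relative error is allowed. Their error concerns the value of a whole word. We need to control all factors of a word at once, each with an error proportional to its own length.

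\section{Definitions and notations}

Let $\Sigma$ be a finite alphabet and $\$\notin\Sigma$ a delimiter. We write $\sigma$ for the map $x\mapsto\max(0,x)$, applied to each coordinate. The first definition is the model of \citet{chen}.

\begin{definition}
An \emph{RNN} $R$ with $n$ neurons has rational parameters: an initial vector $h_{-1}$, a transition matrix $W$, a bias vector $W'_a$ for each $a\in\Sigma\cup\{\$\}$, a prediction matrix $E$ and a prediction bias $E'$. For a string $s=s_1\cdots s_m$ put $s_0=s_{m+1}=\$$, and for $0\le t\le m$ let
\[
h_t=\sigma(Wh_{t-1}+W'_{s_t}),\qquad z_t=Eh_t+E',\qquad P_t=\operatorname{softmax}(z_t).
\]
The entries of $z_t$ are the \emph{logits}. The weight of $s$ is $R(s)=\prod_{t=0}^m P_t(s_{t+1})$.
\end{definition}

\begin{definition}
Let $\rho\ge1$. A \emph{$\rho$-execution} of $R$ on $s$ is obtained by multiplying each entry of $h_{-1}$, and at each step each entry of $W,W'_{s_t},E,E'$, by its own factor from $[1/\rho,\rho]$. The factors may change from step to step. As the probability of $a$ at time $t$, the execution may \emph{report} any number in $[0,1]$ that is within a factor $\rho$ of its own $P_t(a)$. Its \emph{reported weight} is the product of the probabilities reported for $s_1,\dots,s_{m+1}$.
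\end{definition}

The only $1$-execution is the exact one. Zero weights stay zero. As in floating-point arithmetic, the reported probabilities need not sum exactly to~$1$. All noise levels and thresholds given to an algorithm are rational.

\begin{example}\label{ex:count}
Let $\Sigma=\{a,b\}$, $\rho=1.1$, and
\[
h_{-1}=\begin{pmatrix}1\\0\end{pmatrix},\quad
W=\begin{pmatrix}\frac12&\frac12\\2&2\end{pmatrix},\quad
W'_{\$}=W'_a=\begin{pmatrix}0\\-10\end{pmatrix},\quad
W'_b=\begin{pmatrix}-10\\0\end{pmatrix}.
\]
Let $S$ be the sum of the two activations. Reading $a$ multiplies $S$ by at least $1/(2\rho)$, and reading $b$ multiplies it by at least $2/\rho$. While $S\le2$, these factors are at most $\rho/2$ and $2\rho$. After $a^ib^j$, every $\rho$-execution therefore has $S\le0.82^i$ if $j\le i/2$, and $S\ge0.4\cdot1.5^i$ if $j\ge2i$. No finite automaton separates these two families, even for large~$i$. So noise does not turn an RNN into a finite automaton.
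\end{example}

We specify behaviors by automata that watch the tokens and the logits.

\begin{definition}
A \emph{test} is a finite set of inequalities $z(a)-z(b)\ge d_{ab}$ with rational $d_{ab}$, in which no logit occurs with both signs. A \emph{monitor} is a nondeterministic finite automaton whose transitions each carry a token and a test. It \emph{accepts} an execution on $s$ if it has an accepting path labeled $s_0\cdots s_m$ whose tests are satisfied by $z_0,\dots,z_m$, respectively.
\end{definition}

Finally, we need to compare tuples by their ratios. Let $\Rbar=\mathbb R\cup\{\pm\infty\}$ and $\clip{x}{B}=\max(-B,\min(B,x))$. An element of $\Rbar$ is \emph{proper} if it is finite and nonzero.

\begin{definition}
Let $B\ge2$. Two tuples $x,\tilde x$ over $\Rbar$ of equal length are \emph{$B$-similar}, written $x\sim_B\tilde x$, if the following holds after an entry $1$ is appended to both. At each position, the two entries are either proper and of the same sign, or equal. For all proper positions $i,j$,
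\[
\Bigl|\,\clip{\ln|x_i/x_j|}{B}-\clip{\ln|\tilde x_i/\tilde x_j|}{B}\Bigr|\le 1/B .
\]
\end{definition}

In other words, moderate ratios are nearly preserved, while a very large ratio may be replaced by any other very large ratio.

\section{Reachability}

Our main theorem is not specific to neural networks. A \emph{linear machine} has finitely many states, one of them initial, and finitely many registers. The registers hold nonnegative reals and start at~$0$. Each of its finitely many transitions has a \emph{guard}, which is a finite set of inequalities $F\le G$. Here $F$ and $G$ are linear forms, with nonnegative rational coefficients, in the constant $1$, the old register values and the new register values. A \emph{run} starts in the initial state and satisfies the guard at each step. A \emph{$\kappa$-run} only has to satisfy $F\le\kappa G$ in place of each $F\le G$.

Signs can be kept in the state, so linear machines can express counter machines and continuous piecewise affine maps with rational coefficients on all of $\mathbb R^n$. For a register vector $h$, let $\Delta(h)$ be the tuple of all numbers $\ln(x/y)$, where $x$ and $y$ range over the positive entries of $(1,h)$.

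\begin{theorem}\label{thm:main}
Given a linear machine and $\kappa>1$, one can compute $N$ and $B$ with the following properties. Suppose that a run ends in state $v$ with register vector $h$.
\begin{enumerate}[label=\upshape(\alph*)]
\item Some $\kappa$-run of length at most $N$ ends in $v$.
\item If the given run has length at least $N$, then arbitrarily long $\kappa$-runs end in $v$.
\item If $g\ge0$ has the same support as $h$ and $\Delta(g)\sim_B\Delta(h)$, then some $\kappa$-run ends in $v$ with register vector $g$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.} Taking logarithms turns the machine into a system of counters with min-plus updates, and turns relative error into drift. We prove that a computation of such a system can be rescaled. It can be replaced by a drifting computation that has any similar length, any similar values at its two ends, and almost the same letter frequencies.

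The proof is by induction on the number of counters. We cut the computation into single steps and longer blocks in which one counter stays far from zero. That counter only accumulates a sum, which the letter frequencies control, so each block can be rescaled by induction. The two ends of a block can be rescaled independently once its length is fixed. Hence the only unbounded quantity that passes through a block is its length. The sequence of blocks thus behaves like a machine with \emph{one} counter, the logarithm of the block length, and such a machine can be pumped. The appendix contains the full proof.

\medskip
We now apply the theorem to RNNs. In the next two statements, $E$ may have any number of rows.

\begin{theorem}\label{thm:rnn}
Given an RNN, a monitor and $1\le\rho_0<\rho$, one can compute $N$ such that the following hold.
\begin{enumerate}[label=\upshape(\alph*)]
\item If some $\rho_0$-execution is accepted, then some $\rho$-execution on a string of length at most $N$ is accepted.
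\item If some $\rho_0$-execution on a string of length at least $N$ is accepted, then $\rho$-executions on arbitrarily long strings are accepted.
\end{enumerate}
\end{theorem}

\begin{proof}
We build a linear machine with one register per neuron that keeps the state of the monitor. Its first transition loads each $|h_{-1}(i)|$ up to a factor $\rho_0$. The signs of $h_{-1}$ are moved into $W$ for the following step.

Write the input of a neuron as $A-A'$, where $A$ collects the positive terms and $-A'$ the negative ones. Under noise $\rho_0$ this input ranges over $[A/\rho_0-\rho_0A',\,\rho_0A-A'/\rho_0]$. So $x\ge0$ is a possible new activation if and only if
\begin{equation}\label{eq:step}
A/\rho_0\le x+\rho_0A'\qquad\text{and}\qquad\bigl(x\le0\ \text{ or }\ x+A'/\rho_0\le\rho_0A\bigr).
\end{equation}
We use one transition for each way of resolving these disjunctions.

A test can be satisfied by some choice of noise if and only if it is satisfied when its positively occurring logits are maximized and the others minimized. Write $z(a)-z(b)=A-A'$ as above, without cancelling terms. The inequality $z(a)-z(b)\ge d$ then becomes
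\begin{equation}\label{eq:test}
d+A'/\rho_0\le\rho_0A\quad(d\ge0),\qquad\qquad A'/\rho_0\le|d|+\rho_0A\quad(d<0).
\end{equation}
Thus every accepted $\rho_0$-execution gives a run that ends in an accepting state. Now let $\kappa=\rho/\rho_0$. Each inequality in \eqref{eq:step} and \eqref{eq:test}, when relaxed by the factor $\kappa$, implies the same inequality with $\rho$ in place of $\rho_0$. The same is true for the first transition. So every $\kappa$-run that ends in an accepting state gives an accepted $\rho$-execution, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corollary}\label{cor:alg}
There is an algorithm that, given an RNN, a monitor and $1\le\rho_0<\rho$, either returns an accepted $\rho$-execution or correctly reports that no $\rho_0$-execution is accepted.
\end{corollary}

\begin{proof}
Search for an accepted $\rho$-execution on the strings of length at most $N$. By \eqref{eq:step} and \eqref{eq:test} with $\rho$ in place of $\rho_0$, this amounts to solving finitely many linear programs.
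\end{proof}

With $\rho_0=1$, a negative answer is a statement about the exact network on all strings. With $\rho_0>1$, it also covers every implementation whose relative errors stay within $\rho_0$. Moreover, let $\rho^*\in[1,\infty]$ be the infimum of the noise levels at which some execution is accepted. Each call establishes $\rho^*\le\rho$ or $\rho^*\ge\rho_0$, so $1/\rho^*$ can be computed to any precision.

Both the relative nature of the noise and the linearity of the guards are needed. The next proof uses the familiar device of letting the signal outgrow the noise.

\begin{theorem}\label{thm:sharp}
Theorem~\ref{thm:main}(a) becomes false if guards are relaxed to $F\le G+1$. It also becomes false, for $\kappa=2$, if $F$ and $G$ may be monomials in the registers.
\end{theorem}

\begin{proof}
We simulate a two-counter machine, started with counters $c_1=c_2=0$, by registers $u$ and $x_j\approx(c_j+1)u$. The first transition sets all three to $100$. An instruction that adds $d_j\in\{-1,0,1\}$ to $c_j$ has the guard $u'=2u$ and $x_j'=2x_j+2d_ju$ for $j=1,2$. The two branches of a zero test require $2x_j\le3u$ and $3u\le2x_j$.

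Allow an error of $1$ in every inequality, and let $e_t=|x_j-(c_j+1)u|$ after $t$ instructions. Then $e_0\le2$ and $e_{t+1}\le2e_t+t+3$, so $e_t\le6\cdot2^t$. Meanwhile $u\ge98\cdot2^t$. Hence every relaxed run takes the correct branches, and a computable $N$ would decide the halting problem. For the second claim, use the registers $2^u,2^{x_1},2^{x_2}$. Sums become products, and the error $1$ becomes a factor~$2$.
\end{proof}

\section{Termination of greedy decoding}

An RNN is consistent if sampling from it terminates with probability~$1$. We do not settle this problem under noise. We treat its counterpart for greedy decoding \citep{welleck}, which always feeds back a token of largest logit and stops when it selects~$\$$. In exact arithmetic, greedy decoding can wait for a Turing machine to halt, so the length of a terminating output has no computable bound.

\begin{theorem}\label{thm:greedy}
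Given an RNN and $\rho>1$, one can compute $N$ such that at least one of the following holds. Exact greedy decoding stops within $N$ steps, or greedy decoding runs forever in some $\rho$-execution, with ties broken suitably.
\end{theorem}

\begin{proof}
At each step, the monitor guesses the next token $a\in\Sigma$ and tests $z(a)-z(b)\ge0$ for all $b\ne a$. All its states accept. If exact decoding continues beyond the bound of Theorem~\ref{thm:rnn}(b), there are arbitrarily long greedy $\rho$-executions. Tokens and noise factors range over compact sets, and the tests are closed conditions. A diagonal subsequence therefore converges to an infinite greedy $\rho$-execution.
\end{proof}

\section{Highest-weighted string}

For probabilistic finite automata, finding the most probable string is NP-hard \citep{casacuberta}. For RNNs, \citet{chen} showed that the threshold problem is undecidable, and decidable if the network is promised to be consistent. We need no such promise. We first express probabilities by tests.

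\begin{lemma}\label{lem:tests}
Given a token $a$ and $\eta>0$, one can compute finitely many tests, each with a rational label $\pi\in[0,1]$, as follows. Each test implies $\operatorname{softmax}(z)(a)\ge\pi$, and every $z$ satisfies a test with $\pi\ge\operatorname{softmax}(z)(a)-\eta$. The same holds for upper bounds.
\end{lemma}

\begin{proof}
We have $\operatorname{softmax}(z)(a)=1/(1+\sum_{b\ne a}e^{z(b)-z(a)})$. Take $D$ large and a fine rational grid in $[-D,D]$ that contains the endpoints. For lower bounds, use the empty test with $\pi=0$ if some $z(b)-z(a)$ exceeds $D$. Otherwise bound each $z(a)-z(b)$ from below by the best grid point. For upper bounds, bound each $z(b)-z(a)$ from below by the best grid point, and omit it if it is below $-D$. The resulting bounds converge uniformly, at a computable rate, as $D$ grows and the mesh shrinks. Round them to rationals in the safe direction.
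\end{proof}

\paragraph{Best string up to noise:} Given an RNN $R$, $c\in(0,1)$ and $\rho>1$, either return a $\rho$-execution with reported weight above $c$, or correctly report that $R(s)\le c$ for all $s$.

\begin{theorem}\label{thm:best}
Best string up to noise is solvable. Moreover, one can compute $N$ from $R,c,\rho$ such that, if any string has $R(s)>c$, some $\rho$-execution on a string of length at most $N$ has reported weight above $c$.
\end{theorem}

\begin{proof}
Use the lower-bound tests of Lemma~\ref{lem:tests} with $\eta=c(1-1/\rho)$. At each step, the monitor guesses the next token and a test for it, with label $\pi$. It multiplies a running product by $\min(1,\rho\pi)$, requires the product to stay above $c$, and accepts after guessing~$\$$. The factors come from a finite subset of $[0,1]$, so only finitely many products exceed $c$. The monitor is therefore finite.

If $R(s)>c$, every factor $p$ of $R(s)$ exceeds $c$. The logits at that step then pass a test with $\pi\ge p-\eta\ge p/\rho$, and $\min(1,\rho\pi)\ge p$. So the exact execution on $s$ is accepted. Conversely, an accepted $\rho$-execution has a probability $\tilde p\ge\pi$ at each step and may report $\min(1,\rho\tilde p)$. Its reported weight then exceeds $c$. Apply Theorem~\ref{thm:rnn}(a) and Corollary~\ref{cor:alg} with $\rho_0=1$.
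\end{proof}

\section{Equivalence}

Call two RNNs \emph{$\varepsilon$-close} if, after every prefix, their probabilities for each next token differ by at most $\varepsilon$. This tolerance alone does not help. In the reduction of \citet{chen}, two networks either agree everywhere or at some point predict $1/2$ and $e/(e+1)$. So already $0.2$-closeness is undecidable. Call two RNNs \emph{$(\varepsilon,\rho)$-separable} if they have $\rho$-executions on a common string that report, for the same token at the same time, probabilities more than $\varepsilon$ apart.

\paragraph{Equivalence up to noise:} Given RNNs $R,R'$, $\varepsilon\in(0,1)$ and $\rho>1$, either return executions showing that they are $(\varepsilon,\rho)$-separable, or correctly report that they are $\varepsilon$-close.

\begin{theorem}\label{thm:eq}
Equivalence up to noise is solvable.
\end{theorem}

\begin{proof}
Let $f(p,p')=\min(1,\rho p)-p'/\rho$ and $\mu=\varepsilon(1-\varepsilon)(1-1/\rho)$. If $p,p'\in[0,1]$ and $p-p'\ge\varepsilon$, then $f(p,p')\ge\varepsilon+\mu$. Indeed, $f\ge\rho\varepsilon$ if $\rho p\le1$, and $f\ge1-(1-\varepsilon)/\rho$ otherwise.

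Place $R$ and $R'$ side by side in one network with two blocks of logits. Apply Lemma~\ref{lem:tests} with $\eta<\mu/(\rho+1)$. The monitor reads any string. At the last step it tests, for some token, a lower bound $\pi$ in one block and an upper bound $\pi'$ in the other, where $f(\pi,\pi')>\varepsilon$. If the networks are not $\varepsilon$-close, an exact execution is accepted, because suitable tests give $f(\pi,\pi')\ge f(p,p')-(\rho+1)\eta>\varepsilon$. An accepted $\rho$-execution can report probabilities at least $f(\pi,\pi')$ apart. Apply Corollary~\ref{cor:alg} with $\rho_0=1$.
\end{proof}

\section{Minimization}

An \emph{$(n,Q)$-candidate} is an RNN with at most $n$ neurons whose nonzero parameters have absolute values in $[1/Q,Q]$.

\paragraph{Minimization up to noise:} Given $R$, $n$, $Q\ge1$, $\varepsilon\in(0,1)$ and $\rho>1$, either return an $(n,Q)$-candidate that is $\varepsilon$-close to $R$, or correctly report that every $(n,Q)$-candidate is $(\varepsilon,\rho)$-separable from~$R$.

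\begin{theorem}\label{thm:min}
Minimization up to noise is solvable.
\end{theorem}

\begin{proof}
Choose $\kappa>1$ with $\kappa^2\le\rho$. List finitely many candidates such that every candidate is, entry by entry, within a factor $\kappa$ of a listed one. Compare each listed candidate with $R$ by Theorem~\ref{thm:eq} at noise level $\kappa$, and return any that is found $\varepsilon$-close. Otherwise all listed candidates are $(\varepsilon,\kappa)$-separable from $R$. A $\kappa$-execution of a listed candidate is a $\kappa^2$-execution of every candidate within a factor $\kappa$ of it, so the negative report is correct.
\end{proof}

\section{Recognized languages}

Fix two logits $z(1)$ and $z(2)$. An RNN \emph{recognizes $L\subseteq\Sigma^*$ under noise $\rho$} if, for every string $s$ and every $\rho$-execution on $s$, the last logits satisfy $z(1)\ge z(2)$ exactly when $s\in L$. Example~\ref{ex:count} shows that a noisy RNN can outperform every finite automaton if some inputs are left unclassified. This advantage disappears when all inputs must be classified. The next theorem is the analogue, for unbounded activations and relative noise, of the results of \citet{casey} and \citet{maass}.

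\begin{theorem}\label{thm:reg}
If an RNN recognizes $L$ under noise $\rho>1$, then $L$ is regular. A bound on the size of its minimal automaton can be computed from the RNN and $\rho$.
\end{theorem}

\begin{proof}
Call $h$ \emph{reachable} if it is the last hidden vector of a $\rho$-execution on some string $u$. Continuing exactly from $h$ decides the residual $u^{-1}L$, so this residual depends only on $h$.

Suppose two reachable vectors $g,h$ are, entry by entry, within a factor $\rho$ of each other. The exact continuation from $g$ is then a $\rho$-noisy continuation from $h$: absorb the ratios into the columns of $W$ at the next step, or into those of $E$ if the suffix is empty. So $g$ and $h$ have the same residual. Consequently the residual is constant along every continuous path of reachable vectors with a fixed support.

Apply Theorem~\ref{thm:main}(c) to the machine from the proof of Theorem~\ref{thm:rnn}, with $\rho_0=1$ and a monitor that accepts every execution. This gives $B$ such that, if $h$ occurs in an exact execution, every $g$ with the same support and $\Delta(g)\sim_B\Delta(h)$ is reachable.

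Sort the logarithms of the positive entries of $(1,h)$, breaking ties by index, and let $d(h)$ be the tuple of consecutive gaps. Up to sign, the entries of $\Delta(h)$ are sums of these gaps. By Lemma~\ref{lem:sim}(d) in the appendix, we can compute $B'$ such that equal support, equal order and $d(g)\sim_{B'}d(h)$ imply $\Delta(g)\sim_B\Delta(h)$.

Classify the hidden vectors of exact executions by support, order and the $B'$-type of $d(h)$, as defined in Lemma~\ref{lem:sim}(a). For $h,h^*$ in one class and $0\le\lambda\le1$, let $h^\lambda$ be the vector with the same support and order and with gaps $d(h)_i^{1-\lambda}d(h^*)_i^{\lambda}$. Zero gaps stay zero. Each logarithmic ratio among these gaps and $1$ lies between the corresponding values for $h$ and $h^*$, so $d(h^\lambda)\sim_{B'}d(h)$. Thus all $h^\lambda$ are reachable, and $h$ and $h^*$ have the same residual. The number of classes bounds the number of residuals of $L$.
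\end{proof}

\section{Conclusion}

For ReLU RNNs with rational weights, and every positive level of adversarial, time-varying relative noise, we obtained the following:
\begin{enumerate}
\item Reachability:
\begin{enumerate}
\item Acceptance by a monitor is decidable up to noise, with a computable bound on the length of a witness.
\item The bound extends to all linear machines, but not to absolute noise or to products of registers.
\end{enumerate}
\item Weighted languages:
\begin{enumerate}
\item Best string, approximate equivalence, and approximate minimization over a bounded range of weights are solvable up to noise.
\item If greedy decoding stops in all noisy executions, the length of its exact output has a computable bound.
\end{enumerate}
\item Every language recognized under noise is regular.
\end{enumerate}

\medskip
These results locate the source of the undecidability found by \citet{chen} for best string and equivalence. Unbounded activations and unbounded inputs are not enough to cause it. Any reduction must produce networks whose answer is changed by small relative errors.

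Our witnesses may use different noise at each step. They need not come from one fixed perturbed network or from one rounding mode. Our bounds are far too large for practice, and the true complexity is open. So is consistency under noise, which concerns the probability of a set of infinite executions and would need a stochastic version of Theorem~\ref{thm:main}.

\clearpage
\appendix
\section*{Appendix}

We prove Theorem~\ref{thm:main}. The main step is Theorem~\ref{thm:flex}, a rescaling theorem for min-plus systems. Constants called computable depend only on the system and the stated parameters, never on a particular word or vector. Similarity parameters can always be rounded up to integers.

\section{Similar tuples}

\begin{lemma}\label{lem:sim}
\leavevmode
\begin{enumerate}[label=\upshape(\alph*)]
\item Similarity is symmetric, passes to subtuples, and gets weaker as $B$ decreases. The composition of $m$ relations $\sim_{mB}$ implies $\sim_B$. Multiplying entries by factors between $e^{-1/(2B)}$ and $e^{1/(2B)}$ gives a $B$-similar tuple. The tuples of a given length fall into a finite, computable number of \emph{$B$-types}, each consisting of pairwise $B$-similar tuples.
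\item If $x\sim_{3B}\tilde x$, then for every $y\in\Rbar$ there is $\tilde y$ with $(x,y)\sim_B(\tilde x,\tilde y)$.
\item Let $x$ be real, $\ell>0$ and $|x|\le H\ell$, where $1\le H\le e^{B-1}$. If $(x,\ell)\sim_B(\tilde x,\tilde\ell)$, then $|\tilde x/\tilde\ell-x/\ell|\le2H/B$.
\item Given $B$ and a finite list $\Phi$ of linear forms in $(1,x)$ with nonnegative rational coefficients, one can compute $B'$ such that $x\sim_{B'}\tilde x$ implies $\Phi(x)\sim_B\Phi(\tilde x)$ for all nonnegative real tuples $x,\tilde x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Clipping is $1$-Lipschitz, and $\clip{\clip{d}{B'}}{B}=\clip{d}{B}$ for $B'\ge B$. To define types, record the signs, the improper entries, and each clipped logarithmic ratio rounded down to a multiple of $1/B$.

(b) If $y$ is improper, take $\tilde y=y$. Otherwise keep its sign and work with the logarithms of the absolute values of the proper entries, for which we reuse the same letters. If $|y-x_i|\le B$ for some $i$, put $\tilde y=\tilde x_i+y-x_i$. This works because $\clip{c+d}{B}=\clip{c+\clip{d}{3B}}{B}$ for $|c|\le B$. Otherwise the entries below $y$ and those above $y$ are more than $2B$ apart, so their images are at least $2B-1/(3B)$ apart, in the same order. Put $\tilde y$ at distance $B$ above the largest image of a lower entry. If there is no lower entry, put it at distance $B$ below all images.

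(c) Assume $x\ne0$. The numbers $\max(e^{-B},|x|/\ell)$ and $\max(e^{-B},|\tilde x|/\tilde\ell)$ are within a factor $e^{1/B}$. So the difference in question is at most $H(e^{1/B}-1)+e^{-B}\le2H/B$.

(d) Forms with value zero keep that value. Take two other forms $F,G$, one of which may be the constant $1$. Let $m$ be the largest entry of $(1,x)$ that occurs in either, and $\tilde m$ its image. By (c), the pairs $(F(x),G(x))/m$ and $(F(\tilde x),G(\tilde x))/\tilde m$ differ by $O(1/B')$. The larger coordinate of the first pair lies between two positive constants determined by the coefficients. Near this compact set, the clipped logarithmic ratio is Lipschitz on the nonnegative quadrant, with a computable constant.
\end{proof}

Applying (b) $m$ times, we can \emph{extend} a $3^mB$-similarity by $m$ further numbers and obtain a $B$-similarity. The new entries are the \emph{images} of these numbers.

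\section{Min-plus systems}

A \emph{min-plus system} of dimension $k\ge0$ is a finite directed multigraph in which each edge $a$ carries a matrix $M_a$, indexed by $\{0,\dots,k\}$, with entries in $\mathbb Q\cup\{+\infty\}$. Its vertices are \emph{states}, its edges are \emph{letters}, and its nonempty walks are \emph{words}. The vector $\#w$ counts the letters of a word $w$. Let $C\ge1$ bound the absolute values of the finite matrix entries.

Index $0$ is the \emph{anchor}. For $p\in\Rbar^k$ we put $p(0)=0$, and $\norm p$ is the largest absolute value of a finite entry. Reading $a$ from $p$ with \emph{drift} $\delta\ge0$ produces
\[
p^+(j)=\min\{\,p(i)+M_a(i,j)+\delta \;:\; 0\le i\le k,\ M_a(i,j)<\infty\,\},
\]
where the empty minimum is $+\infty$. The step is \emph{legal} if $p^+(0)\ge0$. The new vector is $(p^+(1),\dots,p^+(k))$, and the anchor is reset to $0$. We write $p\leads w\delta p'$ if all steps of $w$ from $p$ are legal and the final vector is at least $p'$ in each entry. Steps are monotone. So this relation is preserved by concatenation, by raising $p$ or $\delta$, and by lowering $p'$.

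There is an equivalent description by paths. For $w=a_1\cdots a_T$, take nodes $(t,i)$ and an arc of weight $M_{a_t}(i,j)$ from $(t-1,i)$ to $(t,j)$ whenever that entry is finite. The \emph{sources} are the nodes $(0,i)$, with value $p(i)$. The \emph{sinks} are the nodes $(T,j)$, with value $p'(j)$. Each anchor node $(t,0)$ is also both a source and a sink, with value $0$. Unfolding the minima shows that $p\leads w\delta p'$ holds if and only if every path from a source to a sink satisfies
\begin{equation}\label{eq:path}
\text{value of sink}\ \le\ \text{value of source}+\text{weight}+\delta\cdot\text{length}.
\end{equation}

A \emph{segment} is a triple $(p,w,p')$, and its length is $|w|$. It is \emph{exact} if reading $w$ from $p$ with drift $0$ is legal and ends in exactly $p'$.

\begin{definition}
Let $0<\delta\le1/2$. A segment $(p,w,p')$ of length $\ell$ is \emph{$(\delta,B)$-flexible} if the following holds. Whenever
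\[
(p,\ell)\sim_B(q,s)\qquad\text{and}\qquad(p',\ell)\sim_B(q',s),
\]
there is a word $\tilde w$ with the same first and last states as $w$ such that
\[
q\leads{\tilde w}\delta q'\qquad\text{and}\qquad\norm{\#\tilde w-(s/\ell)\,\#w}_1\le\delta s .
\]
We call $\tilde w$ a \emph{copy of size $s$}. Its length lies between $s/2$ and $2s$.
\end{definition}

The two similarities share only the size $s$. No relation between $q$ and $q'$ is required, and this is what makes the induction work.

\begin{theorem}\label{thm:flex}
Given a min-plus system, $\delta\in(0,1/2]$ and $H$, one can compute $B$ such that every exact segment $(p,w,p')$ with $\norm{p'}\le H|w|$ is $(\delta,B)$-flexible.
\end{theorem}

We begin with two lemmas on changing the end vectors.

\begin{lemma}\label{lem:weak}
If $(p,w,p')$ is $(\delta,B)$-flexible, $r\ge p$ and $r'\le p'$, then $(r,w,r')$ is $(\delta,3^k\cdot4B)$-flexible.
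\end{lemma}

\begin{proof}
Extend a given similarity between $(r,|w|)$ and $(\tilde r,s)$ by $p$, obtaining a $4B$-similarity and an image $\tilde p$. If $\tilde p(j)>\tilde r(j)$, then both are proper, of the same sign, and within a factor $e^{1/(4B)}$. By Lemma~\ref{lem:sim}(a), $(p,|w|)\sim_B(\min(\tilde p,\tilde r),s)$. At the other end, use the maximum in the same way. A copy between these vectors also leads from $\tilde r$ to $\tilde r'$.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $p_0,\dots,p_T$ be the vectors along an exact segment, and let $\norm{p_t}\le Ht$ for some $t\ge1$. Put $\Theta=(H+C)t$. In $p_0$, replace finite entries above $\Theta$ by $\Theta$, and entries below $-\Theta$ by $-\infty$. Then all steps remain legal, and $p_t,\dots,p_T$ are unchanged.
\end{lemma}

\begin{proof}
Consider paths within the first $t$ steps that start at a changed entry. A path from an entry lowered to $\Theta$ yields a value of at least $Ht$. It does not violate legality. If it reaches time $t$, its endpoint had a value below $+\infty$, hence at most $Ht$, and keeps that value.

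A path from an entry below $-\Theta$ yielded a value below $-Ht$ before the change. So it meets no anchor node. If it reaches time $t$, its endpoint already had the value $-\infty$.
\end{proof}

\section{Concatenating flexible segments}

A \emph{chain} is a sequence of segments $(p_{i-1},w_i,p_i)$, $1\le i\le n$, such that $w=w_1\cdots w_n$ is a word. These segments are its \emph{links}. We write $\ell_i=|w_i|$ and $T=|w|$, and we identify the chain with the segment $(p_0,w,p_n)$. Throughout this section $\delta\le1/4$, and \emph{all links are $(\delta,B)$-flexible}. Our goal is to show that the chain is flexible, with a constant that does not depend on $n$. We first treat bounded $n$.

\begin{lemma}\label{lem:bounded}
Given $\delta$, $B$, $N$ and $\eta\in(0,\delta]$, one can compute $B'$ such that every chain of at most $N$ links is $(\delta+\eta,B')$-flexible.
\end{lemma}

\begin{proof}
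Let $(p_0,T)\sim_{B'}(q,S)$ and $(p_n,T)\sim_{B'}(q',S)$. Let link $m$ be a longest one. Extend the first similarity by $p_1,\dots,p_{m-1},\ell_1,\dots,\ell_m$, and the second by $p_m,\dots,p_{n-1},\ell_m,\dots,\ell_n$. For large $B'$ the results are $D$-similarities, with $D\ge\max(8B,\,2+\ln N,\,4N/\eta)$.

Since $\ell_m\ge T/N$, the two images of $\ell_m$ are within a factor $e^{2/D}$. By Lemma~\ref{lem:sim}(a) we may use the first image on both sides of link $m$ and still have $B$-similarities. Each link now has a copy between the images of its end vectors, whose size $s_i$ is the image of $\ell_i$. Concatenate the copies. By Lemma~\ref{lem:sim}(c), $|s_i-\ell_iS/T|\le2S/D$. So the error in the letter counts is at most $\delta\sum_is_i+2NS/D\le(\delta+\eta)S$.
\end{proof}

Next we show that any chain has a short replacement if we give up control of the letter counts.

\begin{lemma}\label{lem:short}
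Given $\delta$ and $B$, one can compute $B_1$ and $K\ge1$ with the following property. For every chain and every tuple $(q,s,s',q')\sim_{B_1}(p_0,\ell_1,\ell_n,p_n)$, there is a word $\tilde w$ with the same first and last states as the chain such that
\[
q\leads{\tilde w}\delta q'\qquad\text{and}\qquad|\tilde w|\le K(s+s').
\]
\end{lemma}

We call such a word a \emph{shortcut}.

\begin{proof}
Put $D=3^k\cdot4B$, $\gamma=1/(8D)$ and $b=D/\gamma$. The \emph{kind} $\tau_i$ of link $i$ consists of its first and last states and the $4B$-types of $(p_{i-1},\ell_i)$ and $(p_i,\ell_i)$. Its \emph{height} is $y_i=\lfloor\gamma^{-1}\ln\ell_i\rfloor$. The \emph{profile} of a pair $(y,y')\in\mathbb N^2$ is $(\clip yb,\clip{y'}b,\clip{y-y'}b)$.

Define a graph $G_0$ whose vertices are pairs of a kind and a natural number. It has an edge $(\tau,y)\to(\tau',y')$ if, for some $i<n$, we have $(\tau,\tau')=(\tau_i,\tau_{i+1})$ and $(y,y')$ has the profile of $(y_i,y_{i+1})$. Define $G_1$ in the same way, but allow the profiles to differ by at most $1$ in each coordinate.

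\smallskip\noindent\emph{Walks in $G_1$ give words.} Consider a walk in $G_1$ from $(\tau_1,z)$ to $(\tau_n,z')$, where
\begin{equation}\label{eq:ends}
|z-\gamma^{-1}\ln s|\le4\qquad\text{and}\qquad|z'-\gamma^{-1}\ln s'|\le4 .
\end{equation}
For an edge justified by the index $i$, we have $(\ell_i,\ell_{i+1})\sim_D(e^{\gamma y},e^{\gamma y'})$. Extend this by $p_i$ to a $4B$-similarity, and place the image of $p_i$ on the edge. Place $q$ before the walk and $q'$ after it.

For a vertex $(\tau,y)$ of the walk, choose any link of kind $\tau$. On either side of the vertex, the placed vector together with $e^{\gamma y}$ is related to the corresponding end vector and the length of that link by at most three $4B$-similarities. Here we use $B_1\ge4B$ and \eqref{eq:ends} at the two ends of the walk. So the link has a copy of size $e^{\gamma y}$ between the placed vectors. Together the copies lead from $q$ to $q'$.

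We may take the walk to be free of repeated vertices. If its heights are at most $\max(z,z')+c$, the total length of the copies is then at most
\[
2\cdot(\text{number of kinds})\cdot\frac{e^{\gamma(c+4)}}{1-e^{-\gamma}}\cdot\max(s,s').
\]
It remains to find such a walk with a computable $c$.

\smallskip\noindent\emph{Periodicity.} Assume $y_1\le y_n$; the other case is symmetric. Consider the following statement about $y\le y'\le m$:
\[
(*)\qquad\text{$G_0$ has a walk from $(\tau_1,y)$ to $(\tau_n,y')$ with all heights at most $m$.}
\]
The edges of $G_0$ are first-order definable in $(\mathbb N,<)$. So $(*)$ is definable in weak monadic second-order logic, with one set variable per kind. By the theorem of \citet{buchi}, one can construct a deterministic finite automaton that decides $(*)$ from a word in which the positions $y,y',m$ are marked.

There are finitely many possibilities for $G_0,\tau_1,\tau_n$, so we can compute a common bound $b_1$ on the number of states. Put $P=b_1!$. Then $(*)$ keeps its truth value if any of the gaps $y$, $y'-y$, $m-y'$ that exceeds $b_1$ is replaced by another number that exceeds $b_1$ and is congruent to it modulo $P$. The chain itself shows that $(*)$ holds for $(y_1,y_n,m)$ with some $m$. Hence it also holds with a last gap of at most $c=b_1+P$.

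\smallskip\noindent\emph{Adjusting the gaps.} Let $b_2=b_1+P+(P+1)(b+1)$. The first two gaps are $g_1=y_1$ and $g_2=y_n-y_1$. Their targets are $\tilde g_1=\gamma^{-1}\ln s$ and $\tilde g_2=\gamma^{-1}\ln(s'/s)$. For large enough $B_1$, each $j\in\{1,2\}$ falls under one of two cases.
\begin{itemize}
\item If $g_j\le b_2+3$, then $|\tilde g_j-g_j|\le2$. Put $g_j^*=\hat g_j=g_j$.
\item Otherwise $\tilde g_j\ge b_2+1$. Put $g_j^*=\lfloor\tilde g_j\rfloor$, and choose $\hat g_j\equiv g_j\pmod P$ in $(g_j^*-P,\,g_j^*]$.
\end{itemize}
Then $z=g_1^*$ and $z'=g_1^*+g_2^*$ satisfy \eqref{eq:ends}. By periodicity, $G_0$ has a walk from $(\tau_1,\hat g_1)$ to $(\tau_n,\hat g_1+\hat g_2)$ with heights at most $\hat g_1+\hat g_2+c$.

Choose $\psi\colon\mathbb N\to\mathbb N$ with $\psi(0)=0$ and increments equal to $1$, except for $g_j^*-\hat g_j$ increments equal to $2$ within the $j$-th gap. By the choice of $b_2$, these exceptions can be placed more than $b$ apart. So $\psi$ changes each coordinate of a profile by at most $1$. Applying $\psi$ to all heights gives the required walk in $G_1$.
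\end{proof}

\begin{lemma}\label{lem:chain}
Given $\delta$ and $B$, one can compute $B^*$ such that every chain is $(2\delta,B^*)$-flexible.
\end{lemma}

\begin{proof}
Let $\eta=\delta/100$. Take $B_1,K$ from Lemma~\ref{lem:short}, and then $N$ with $K/\sqrt N\le\eta$.

\smallskip\noindent\emph{Pieces.} Cut the chain after those links $i<n$ that lie in one residue class modulo $N$. By averaging, we can choose the residue so that the sum of $\ell_i+\ell_{i+1}$ over the cuts is at most $2T/N$. The resulting \emph{pieces} have at most $N$ links. By Lemma~\ref{lem:bounded} they are $(\delta+\eta,B_2)$-flexible, for a computable $B_2\ge\max(B_1,K/\eta)$.

For a piece $x$, write $L(x)$ and $R(x)$ for its end vectors and $|x|$ for its length. Its \emph{margin} is the total length of the link just before it and the link just after it, where these exist. The margins sum to at most $2T/N$.

The \emph{class} of $x$ consists of its first state, the $4B_2$-type of $(L(x),|x|)$, and the cell containing $\#x/|x|$ in a fixed grid whose cells have $\ell_1$-diameter at most $\eta$. Let $n_c$ be the number of possible classes. Put $\zeta=1/(8B_2)$ and choose $\theta>0$ with
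\[
K\theta\le\eta\qquad\text{and}\qquad n_c\theta/(1-e^{-\zeta})\le\eta .
\]
A piece is \emph{large} if $|x|>\theta T$. It is \emph{ordinary} if it is not large and its margin is at most $|x|/\sqrt N$. A class is \emph{recurrent} if it contains two ordinary pieces, $x$ before $x'$, whose lengths are within a factor $e^\zeta$. Fix such a pair for each recurrent class, and call $x$ its \emph{representative}.

The pieces that are neither large nor ordinary have total length at most $2T/\sqrt N$. In a class that is not recurrent, the sorted lengths of the ordinary pieces decrease geometrically, so they sum to at most $\theta T/(1-e^{-\zeta})$. Hence the large pieces and the ordinary pieces of recurrent classes cover all but $3\eta T$ letters of the chain.

\smallskip\noindent\emph{Laps.} We show that a representative $x$ can be repeated. Let $D_0=3^{2k+2}\cdot4B_2$. Call $s$ \emph{admissible} if $(s)\sim_{D_0}(|x|)$. The admissible numbers form an interval. Call a vector $r$ an \emph{entrance for $s$} if $(r,s)\sim_{B_2}(L(x),|x|)$.

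Let $s$ be admissible and $r$ an entrance for $s$. Extend the similarity between $|x|$ and $s$ to a $4B_2$-similarity that includes $R(x)$, $L(x')$, and the lengths of the first and last links between $x$ and $x'$. A \emph{lap of size $s$} is a copy of $x$ of size $s$ from $r$ to the image of $R(x)$, followed by a shortcut from there to the image $r^+$ of $L(x')$. If $x$ and $x'$ are adjacent, then $R(x)=L(x')$ has a single image and the shortcut is omitted.

The lap ends in the state where it began. Moreover, $r^+$ is an entrance for every $s'$ within a factor $e^\zeta$ of $s$, because the following are $4B_2$-similarities:
\[
(r^+,s')\sim(r^+,s)\sim(L(x'),|x|)\sim(L(x'),|x'|)\sim(L(x),|x|).
\]
Since $x$ and $x'$ are ordinary, Lemma~\ref{lem:sim}(c) bounds the length of the shortcut by $K(3/\sqrt N+1/B_2)s\le4\eta s$. So the letter counts of the lap are within $(\delta+5\eta)s$ of $(s/|x|)\#x$, and its length is at most $2s$.

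\smallskip\noindent\emph{The new word.} Let $(p_0,T)\sim_{B^*}(q,S)$ and $(p_n,T)\sim_{B^*}(q',S)$. \emph{Retain} the large pieces and the representatives. There is at least one retained piece, and there are at most $n_r=1/\theta+n_c$. The remaining links form at most $n_r+1$ maximal \emph{stretches}.

Choose one retained piece as the \emph{pivot}. Consider the end vectors and lengths of the retained pieces, and the lengths of the first and last links of the stretches. Extend the first similarity by those of these data that lie to the left of the pivot, including its left vector. Extend the second by those to the right, including its right vector. Include the length of the pivot in both. The number of data is bounded, so by choosing $B^*$ we can make both extensions $D$-similarities for any prescribed $D$. Take
\[
D\ge\max\bigl(8D_0,\ 2/\theta,\ 4K(n_r+1)/\eta\bigr).
\]
By Lemma~\ref{lem:sim}(c), the image of any length $\ell$ is within $2S/D$ of $\ell S/T$. We join the images of the vectors from left to right as follows.
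\begin{itemize}
\item Replace each stretch by a shortcut.
\item Replace each large piece by a copy whose size is the image of its length.
\item Let $x$ be a representative, and let $s\le2\theta S$ be the image of $|x|$. Let $m_x$ be the total length of the ordinary pieces in its class. Perform $\lfloor m_xS/(Ts)\rfloor$ laps of size $s$. Then use one final copy of $x$ to reach the prescribed image of $R(x)$.
\end{itemize}

The length of the pivot has a left image $s_l$ and a right image $s_r$, and we use $s_l$ above. If the pivot is large, the two are within a factor $e^{2/D}$, so the copy exists as in Lemma~\ref{lem:bounded}. If the pivot is a representative, both images are admissible. Before its final copy, we then insert laps whose sizes move from $s_l$ toward $s_r$ by factors $e^{\zeta}$, until they are within that factor of $s_r$. The final copy gets size $s_r$. The inserted sizes sum to at most $2\theta S/(1-e^{-\zeta})\le2\eta S$.

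We obtain a word $\tilde w$ with the right first and last states and with $q\leads{\tilde w}{2\delta}q'$.

\smallskip\noindent\emph{Letter counts.} The end links of the stretches belong to margins, except possibly the first and last links of the chain, which then have length at most $\theta T$. So the shortcuts that replace stretches have total length at most $K(2/N+2\theta+4(n_r+1)/D)S\le5\eta S$. The contributions to $\norm{\#\tilde w-(S/T)\#w}_1/S$ are bounded as follows.
\begin{center}
\begin{tabular}{|l|c|}\hline
pieces neither large nor ordinary in a recurrent class & $3\eta$\\
shortcuts that replace stretches & $5\eta$\\
deviations in the sizes of large pieces & $\eta$\\
errors of the copies of large pieces and of the main laps & $(\delta+5\eta)(1+\eta)$\\
differences of frequencies within a class & $\eta$\\
rounding the numbers of laps, and the final copies & $6n_c\theta\le6\eta$\\
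laps inserted at the pivot & $4\eta$\\\hline
\end{tabular}
\end{center}
Their sum is less than $2\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:flex}}

We use induction on $k$, for all systems, all $\delta$ and all $H$ at once. Setting aside a large counter in order to lower the dimension is an idea that goes back to \citet{rackoff}. We may assume $H\ge11(k+1)C$.

Call an exact segment $(p,w,p')$ of length $\ell$ a \emph{block} if $\norm{p'}\le6H\ell$ and, in addition, either $\ell=1$ or $\norm{p'}\ge H\ell$. We first reduce the theorem to blocks, and then treat the two sorts of blocks. For $k=0$ all blocks have length $1$, so no induction hypothesis is needed.

\paragraph{Cutting into blocks.} Let $(p,w,p')$ be exact, with $T=|w|$ and $\norm{p'}\le HT$. Consider all $p_0\le p$ for which $(p_0,w,p')$ is exact. For each of them, let $p_0,\dots,p_T$ be the vectors along $w$, and let $t^*$ be the least $t\ge1$ with $\norm{p_t}\le Ht$. Choose $p_0$ so that $t^*$ is minimal, and apply Lemma~\ref{lem:trunc} at time $t^*$. This lowers $p_0$ and preserves $p_{t^*}$, so by minimality it preserves $t^*$. Since $\norm{p_{t+1}}\le\norm{p_t}+C$, we now have
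\[
\norm{p_0}\le(H+C)t^*,\qquad\norm{p_t}>Ht\quad(1\le t<t^*),\qquad\norm{p_t}\le Ht\quad(t\ge t^*).
\]

Cut from right to left, starting at $t=T$. While $t\ge t^*$, remove the segment that ends at time $t$ and has length $\max(1,\lfloor\norm{p_t}/(2H)\rfloor)$. It is a block, and its length is at most $\max(1,t/2)$. If the process stops at some $t>0$, then $t^*/2\le t<t^*$. In that case
\[
Ht<\norm{p_t}\le(H+C)t^*+Ct\le6Ht,
\]
so the remaining prefix is a block too.

By Lemmas~\ref{lem:chain} and~\ref{lem:weak}, it now suffices to compute, for every $\delta$, a $B$ such that all blocks are $(\delta,B)$-flexible. By Lemma~\ref{lem:trunc}, applied at the end of the block with $6H$ in place of $H$, and by Lemma~\ref{lem:weak}, we may also assume that the block satisfies $\norm p\le7H\ell$.

\paragraph{Blocks of length $1$.} Keep the same letter. By Lemma~\ref{lem:sim}(c), a $B$-similarity moves each finite entry of $p$ and $p'$ by at most $14H/B$, and moves the size by at most $2/B$. Infinite entries stay as they are. For large $B$, the drift and the tolerance $\delta$ absorb these changes.

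\paragraph{Blocks with $\norm{p'}\ge H\ell$.} Let $p=p_0,\dots,p_\ell=p'$ be the vectors along $w=a_1\cdots a_\ell$. Choose $j_\ell$ with $|p_\ell(j_\ell)|=\norm{p'}$. Following indices that attain the minima backward, we obtain $j_0,\dots,j_\ell$ with
\[
p_t(j_t)=p_{t-1}(j_{t-1})+M_{a_t}(j_{t-1},j_t).
\]
These values are finite and have absolute value at least $(H-C)\ell$, so no $j_t$ is the anchor.

The other entries of $p_0$ divide the interval between $0$ and $p_0(j_0)$ into at most $k$ parts. One part has length at least $10C\ell$. Let $\vartheta$ be its midpoint. Every finite $p_t(i)$ is within $C\ell$ of $0$ or of a finite entry of $p_0$, so it is at least $4C\ell$ away from $\vartheta$. At each time, the indices thus split into an \emph{upper} side, with values above $\vartheta$, and a \emph{lower} side. No arc leads from the lower side to the upper side. Call the side that contains the anchor \emph{near} and the other side \emph{far}. Each $j_t$ is far.

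We define a reduced system of dimension $k-1$, in two versions according to which side is far. Its states are triples $(v,J,j)$, where $v$ is an original state, $J\subseteq\{1,\dots,k\}$ is the set of far indices, and $j\in J$. An original letter $a$ from $v$ to $v'$ gives a letter from $(v,J,j)$ to $(v',J',j')$ if $c=M_a(j,j')$ is finite and $M_a$ has no finite entry from the lower side to the upper side. Its matrix is obtained as follows:
\begin{itemize}
\item keep the entries between near indices;
\item subtract $c$ from the entries between far indices;
\item replace the entries between different sides by $+\infty$;
\item merge row $j$ into row $0$ and column $j'$ into column $0$ by taking minima, and renumber the other indices.
\end{itemize}

The block gives a word of the reduced system. Put $r_t(i)=p_t(i)$ for near $i$, and $r_t(i)=p_t(i)-p_t(j_t)$ for far $i$. All arc inequalities remain true, and every minimum below $+\infty$ was attained within one side. So the $r_t$ form an exact segment of the reduced system, with $\norm{r_0},\norm{r_\ell}\le14H\ell$. By induction it is $(\delta_1,B')$-flexible for $\delta_1=\delta/(10C)$ and a computable $B'$.

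Now let $(p,\ell)\sim_B(q,s)$ and $(p',\ell)\sim_B(q',s)$. Extend these by the far entries of $r_0$ and $r_\ell$, respectively. We obtain images $\tilde r$ and $\tilde r'$ that agree with $q$ and $q'$ at the near indices. For large $B$ the extensions are $B'$-similarities. Moreover, by Lemma~\ref{lem:sim}(c), we can ensure that
\begin{equation}\label{eq:linear}
\text{the image of each finite entry $x$ of $p,p',r_0,r_\ell$ is within $\delta s/20$ of $(s/\ell)x$.}
\end{equation}
Take a copy of size $s$ from $\tilde r$ to $\tilde r'$ in the reduced system, and let $\tilde w$ be its projection to the original system. Its letter counts are as required. Its nodes inherit sides from the reduced states, and no arc leads from lower to upper. We check \eqref{eq:path} for $q$ and $q'$.

\emph{Both ends of the path are near.} The whole path is near. It is a path of the reduced copy with the same end values and no larger weight, so \eqref{eq:path} holds.

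\emph{The path goes from upper to lower.} If either end value is infinite, \eqref{eq:path} is trivial. Otherwise the source value exceeds the sink value by at least $7Cs$, by \eqref{eq:linear}. The weight is at least $-C|\tilde w|\ge-2Cs$, so \eqref{eq:path} holds.

\emph{Both ends are far.} The whole path is far, so it runs from some $(0,i)$ to some $(|\tilde w|,j)$. Let $\omega$ be its weight, and let $\Gamma$ be the sum of the numbers $c$ along the reduced copy. Then
\[
\tilde r'(j)\le\tilde r(i)+\omega-\Gamma+\delta_1|\tilde w| ,
\]
where merged indices have value $0$. The vectors $q,q'$ have the same infinite entries as $\tilde r,\tilde r'$, so we may assume that both end values are finite. The letter counts give
\[
\bigl|\Gamma-(s/\ell)\bigl(p_\ell(j_\ell)-p_0(j_0)\bigr)\bigr|\le C\delta_1s .
\]
With \eqref{eq:linear} and $s\le2|\tilde w|$, we conclude that
\[
q'(j)-q(i)\le\omega+\delta_1|\tilde w|+C\delta_1s+\delta s/5\le\omega+\delta|\tilde w| .
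\]

Thus $q\leads{\tilde w}\delta q'$, and the induction is complete.\qed

\section{Proof of Theorem~\ref{thm:main}}

The empty run needs no argument. Fix a run $h_0,\dots,h_T$ with $T\ge1$.

\paragraph{From guards to difference constraints.} By Lemma~\ref{lem:sim}(d), we can compute $B_0$ with the following property. If $(h,h')$ satisfies a guard and $(g,g')\sim_{B_0}(h,h')$, then $(g,g')$ satisfies that guard up to the factor $\kappa$. Put $\gamma=1/(4B_0)$.

Number the registers $1,\dots,n$, and add a register $0$ that always holds $1$. For each positive $h_t(i)$, create a vertex $(t,i)$ with value $x(t,i)=\ln h_t(i)$. Consider an ordered pair $u,u'$ of distinct vertices at the times $t-1$ and $t$, possibly both at the same time, with $x(u')-x(u)\le B_0$. Give step $t$ an edge from $u$ to $u'$. Its weight $c$ is $\max(-B_0,x(u')-x(u))$, rounded up to a multiple of $\gamma$. The edge stands for the constraint $x(u')-x(u)\le c$.

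The \emph{description} of a step consists of its transition, its two supports and its weighted edges. There are finitely many possible descriptions. Take any sequence of descriptions that occur in the given run, with matching states and supports, starting from the initial state and the support $\{0\}$. Suppose that $\tilde x$ solves all its constraints after each weight is increased by $\gamma$. Put
\[
g_t(i)=\exp\bigl(\tilde x(t,i)-\tilde x(t,0)\bigr)
\]
on the support, and $g_t(i)=0$ elsewhere.

At each step, every clipped difference $\clip{\tilde x(u')-\tilde x(u)}{B_0}$ is within $2\gamma$ of the corresponding clipped difference in an original step with that description. Also $|\tilde x(t,0)-\tilde x(t-1,0)|\le\gamma$. Hence $(g_{t-1},g_t)$ is $B_0$-similar to that original step. So the $g_t$ form a $\kappa$-run.

\paragraph{From difference constraints to a min-plus system.} A finite system of difference constraints is solvable if and only if its graph has no simple cycle of negative weight. Such a cycle may move back and forth in time. We read it in one pass by recording how it crosses each time, as in the zigzag automata of \citet{bozga}.

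The states of the min-plus system are pairs of a machine state and a support. Its letters are the descriptions that occur in the run. Its indices are the vectors $f\in\{-1,0,1\}^{n+1}$, with the zero vector as the anchor, so $k=3^{n+1}-1$. The \emph{excess} of a set of edges at a vertex is its in-degree minus its out-degree there. Let $M_a(f,f')$ be the least total weight of a nonempty set of edges of $a$ with excess $-f$ at the earlier time and excess $f'$ at the later time. It is $+\infty$ if there is no such set. Only finitely many systems can arise in this way, so we can maximize all constants over them.

Let $w$ be the word of the given run, and let $p_0=(+\infty,\dots,+\infty)$. A path from an anchor node to the index $f$ at time $t$ gives a set of edges with excess $f$ at time $t$ and excess zero at all other times. Summing its constraints shows that its weight is at least $\sum_if(i)\,x(t,i)$. So $w$ is legal from $p_0$ with drift $0$. Its final vector $p_T$ satisfies $\norm{p_T}\le CT$ and $p_T\ge p[h_T]$, where, with $\mathbf e_i$ denoting unit vectors,
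\[
p[h](f)=\begin{cases}\ln h(j)-\ln h(i)&\text{if $f=\mathbf e_j-\mathbf e_i$ with $i\ne j$ in the support of $(1,h)$,}\\-\infty&\text{for all other $f\ne0$.}\end{cases}
\]
By Theorem~\ref{thm:flex} and Lemma~\ref{lem:weak}, the segment $(p_0,w,p[h_T])$ is $(\gamma,B_1)$-flexible for a computable $B_1$.

\paragraph{From copies to $\kappa$-runs.} Let $p_0\leads{\tilde w}\gamma q'$ be a copy. Consider a simple cycle in the constraint graph of $\tilde w$, with $m$ edges and weight $\omega$. The steps that contain its edges form an interval of at most $m$ steps. At each time $t$, its edges from steps up to $t$ have an excess in $\{-1,0,1\}^{n+1}$. These excesses give a path from anchor to anchor of length at most $m$ and weight at most $\omega$. By \eqref{eq:path}, $\omega+\gamma m\ge0$. So the constraints of $\tilde w$ are solvable after each weight is increased by $\gamma$. They give a $\kappa$-run of length $|\tilde w|$ that ends in $v$.

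Let $B_2=3^kB_1$. If $(s)\sim_{B_2}(T)$, we can extend this similarity by $p[h_T]$ and obtain a copy of size $s$. The choice $s=\min(T,e^{B_2})$ proves (a) with $N=2\lceil e^{B_2}\rceil$. If $T\ge N$, then every $s\ge e^{B_2}$ is allowed, which proves (b).

For (c), let $B=3B_1$. The hypothesis gives $p[g]\sim_Bp[h_T]$. Extend this by $T$ to obtain a copy with $q'=p[g]$. By the same argument as for cycles, a simple path from register $i$ to register $j$, both at the last time, has weight at least $\ln g(j)-\ln g(i)$ after the increase by $\gamma$. Now add, at the last time, the constraints
\[
\tilde x(j)-\tilde x(i)\le\ln g(j)-\ln g(i)
\]
for all $i,j$ in the support. Any simple cycle through a new edge splits into new edges and simple paths of the kind just considered. Their lower bounds telescope to $0$, so the cycle is not negative. A solution of the enlarged system gives a $\kappa$-run that ends in $v$ with register vector $g$.\qed

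\end{document}
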